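\documentclass[aps,prd,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\newcommand{\Ku}{\mathcal K_{\rm uni}}
\newcommand{\Cu}{C_{\rm uni}}
\newcommand{\T}{\mathsf T}
\newcommand{\iu}{\mathrm i}

\begin{document}

\title{Exact Diagonal Weights of the Uniform-Lattice Krylov Kernel:\\
An Elementary Route to the Master Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Das and Madlala recently expressed spread complexity through the
$k$th nearest-neighbour spacing distributions. They approximate the Krylov
kernel of an unfolded spectrum by that of a uniform lattice of $D$ sites, and
evaluate the diagonal sums of the lattice kernel at large $D$. We give a short
proof that these sums have a closed form at every $D$: for $1\le k<D$ the
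$k$th one is $-(D^2-k^2)/[2D(4k^2-1)]$. The proof compares lattices of
consecutive sizes, and needs neither explicit polynomials, nor Lanczos
coefficients, nor asymptotic estimates. For the complexity evaluated with the
lattice kernel, and spacing distributions that do not depend on position in
the spectrum, their master formula follows with an error of at most $1/D$ at
all times. The replacement of the true kernel by the lattice kernel remains a
hypothesis.
\end{abstract}

\maketitle

\section{Introduction and summary}

Krylov methods describe quantum evolution as motion along a
chain~\cite{Parker,BCMW}, and spread complexity~\cite{BCMW} is the mean
position of the state on that chain. In chaotic systems it overshoots its
late-time value before settling. The size of the overshoot varies with the
symmetry class, and it is absent for uncorrelated levels~\cite{EJX}. One would
therefore like to compute the complexity from level statistics alone.

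Basu, Das and Madlala~\cite{BDM} proposed a way to do this. They write the
complexity as a sum over pairs of levels, weighted by a Krylov kernel. On
numerical and heuristic grounds, they then replace the kernel of an unfolded
spectrum by the kernel $\Ku$ of the lattice $\{0,\ldots,D-1\}$. Their main
analytic result is that the sums $W_k$ of $\Ku$ along its diagonals obey
\begin{equation}
W_0\sim\frac D2,\qquad W_k\sim-\frac{D}{2(4k^2-1)}
\qquad(k\ge1\text{ fixed},\ D\to\infty),
\label{eq:asym}
\end{equation}
and hence that the complexity $\Cu$ evaluated with this kernel satisfies the
master formula
\begin{equation}
\frac{\langle\Cu(\tau)\rangle}{D}\;\longrightarrow\;
F(\tau)\equiv\frac12-\sum_{k=1}^\infty\frac{\Phi_k(\tau)}{4k^2-1}.
\label{eq:master}
\end{equation}
Here $\Phi_k$ is the cosine transform of the $k$th nearest-neighbour spacing
distribution, which is taken to be the same throughout the spectrum.

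The derivation of Eq.~\eqref{eq:asym} in ref.~\cite{BDM} starts from the
explicit Lanczos coefficients of the lattice. A double commutator produces an
auxiliary operator, whose shifted traces are estimated from a continuum limit
of the discrete Chebyshev polynomials and then evaluated by a telescoping sum.
In independent work, Erdmenger, Huh, Jeong and Pedraza~\cite{EHJP} obtained a
Christoffel--Darboux expression for the kernel of a general finite spectrum,
and solved the equally spaced case in terms of the same polynomials.

In this work we avoid the asymptotic analysis by proving the identity
\begin{equation}
W_k=-\frac{D}{2(4k^2-1)}\left(1-\frac{k^2}{D^2}\right),\qquad 1\le k\le D-1,
\label{eq:exact}
\end{equation}
which we have not met in the literature. The only property of the polynomials
that enters is their definition: each is orthogonal to all polynomials of lower
degree. This forces the Krylov position operators for $D$ and $D+1$ sites to
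be intertwined by a bidiagonal matrix. Summing that relation along a diagonal
gives a recursion, and Eq.~\eqref{eq:exact} solves it. Because the identity
covers all $k$ at once, it also justifies the infinite sum in
Eq.~\eqref{eq:master}, with an error of at most $1/D$.

The bidiagonal matrix is classical. Up to a factor it is the degree-elevation
matrix for Bernstein--B\'ezier coefficients. Its compatibility with discrete
orthogonal polynomials is known in that setting~\cite{Ciesielski,LPR}, and is
an instance of the contiguity relations of Hahn polynomials~\cite{CMVZ}. We
prove the little that we need. Our contribution is its use, together with
reflection symmetry, to sum the diagonals.

Our statements concern $\Ku$. The approximate kernel-universality hypothesis of
ref.~\cite{BDM}, which relates $\Ku$ to the kernel of a random spectrum, is
not proved there or here. Indeed, that paper reports a small discrepancy that
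persists as $D$ grows.

Section~\ref{sec:kernel} fixes notation. Section~\ref{sec:weights} proves
Eq.~\eqref{eq:exact}, and section~\ref{sec:master} deduces the master formula.
Section~\ref{sec:closing} contains some remarks. Appendix~\ref{app:profile},
on which the main proof does not rely, recovers the semicircular profile of
$\Ku$ and treats spacing statistics that are uniform only in the bulk limit.

\section{Kernel representation and the uniform lattice}
\label{sec:kernel}

Consider distinct levels $\varepsilon_0<\dots<\varepsilon_{D-1}$ and an initial
state with weight $1/D$ on each, as for the infinite-temperature thermofield
double. Let $p_n$ be real polynomials of degree $n=0,\ldots,D-1$ with
$D^{-1}\sum_ip_m(\varepsilon_i)p_n(\varepsilon_i)=\delta_{mn}$. The amplitude on
the $n$th Krylov vector at time $\tau$ is
$D^{-1}\sum_ip_n(\varepsilon_i)e^{-\iu\varepsilon_i\tau}$. The mean value of
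$n$ is therefore~\cite{BDM,EHJP}
\begin{equation}
C(\tau)=\sum_{i,j}\mathcal K(i,j)\,e^{-\iu(\varepsilon_i-\varepsilon_j)\tau},
\qquad
\mathcal K(i,j)=\frac1{D^2}\sum_{n=0}^{D-1}n\,p_n(\varepsilon_i)p_n(\varepsilon_j).
\label{eq:C}
\end{equation}

For $\varepsilon_i=i$ the $p_n$ are the discrete Chebyshev polynomials
$t_n(x;D)$. The vectors $\phi_n^D(i)=t_n(i;D)/\sqrt D$ form an orthonormal basis
of $\mathbb R^D$, and
\begin{equation}
\Ku=\frac1D\sum_{n=0}^{D-1}n\,\phi_n^D(\phi_n^D)^{\T},
\qquad
W_k=\sum_{i=0}^{D-1-k}\Ku(i,i+k).
\end{equation}
For arbitrary levels, $\Cu(\tau)$ denotes the first expression in
Eq.~\eqref{eq:C} with $\mathcal K$ replaced by $\Ku$ and the phases unchanged.

\section{Exact diagonal weights}
\label{sec:weights}

\begin{theorem}
For every $D\ge1$ we have $W_0=(D-1)/2$, and
\[
W_k=-\frac{D^2-k^2}{2D(4k^2-1)},\qquad 1\le k\le D-1.
\]
\end{theorem}

Shifting the Krylov position by $\frac12$ puts both cases on the same footing.
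Define the symmetric matrix $A_D$ and its diagonal sums by
\begin{equation}
A_D=D\,\Ku+\tfrac12\mathbb I=\sum_{n=0}^{D-1}\left(n+\tfrac12\right)\phi_n^D(\phi_n^D)^{\T},
\qquad
T_k(D)=\sum_{i=0}^{D-1-k}A_D(i,i+k).
\end{equation}
The theorem is then equivalent to
\begin{equation}
T_k(D)=(D^2-k^2)\,g_k,\qquad g_k=\frac1{2(1-4k^2)},\qquad 0\le k\le D.
\label{eq:claim}
\end{equation}
This holds for $k=0$, since $\operatorname{Tr}A_D=D^2/2$, and for $k=D$, where
the sum is empty.

\subsection*{Two maps that do not raise the degree}

The \emph{degree} of $f\in\mathbb R^D$ is the least degree of a polynomial
taking the values $f(0),\ldots,f(D-1)$ at $0,\ldots,D-1$. Thus $\phi_n^D$ has
degree $n$ and is orthogonal to every vector of smaller degree.

\begin{lemma}
If neither the linear map $V:\mathbb R^D\to\mathbb R^{D'}$ nor its transpose
raises the degree of any vector, then $A_{D'}V=VA_D$.
\end{lemma}

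\begin{proof}
The number
$v_{mn}=\langle\phi_m^{D'},V\phi_n^D\rangle=\langle V^{\T}\phi_m^{D'},\phi_n^D\rangle$
vanishes for $m>n$ by the first expression, and for $m<n$ by the second. The
matrix elements of $A_{D'}V-VA_D$ in these bases are $(m-n)v_{mn}=0$.
\end{proof}

We apply the lemma twice. The reflection $f(i)\mapsto f(D-1-i)$ is symmetric
and preserves degrees, so $A_D(i,j)=A_D(D-1-i,D-1-j)=A_D(D-1-j,D-1-i)$. Each
diagonal of $A_D$ therefore reads the same in both directions. Pairing each
entry with its mirror image gives the following rule:
\begin{quote}
$(\ast)$\ \ If the entries of the $k$th diagonal of $A_D$ are summed with
weights running in arithmetic progression from $a$ to $b$, the result is
$\frac12(a+b)\,T_k(D)$.
\end{quote}

The second map is $U:\mathbb R^D\to\mathbb R^{D+1}$, given with its transpose by
\begin{equation}
\begin{aligned}
(Uf)(i)&=(D-i)f(i)+i\,f(i-1)&&=Df(i)-i\,[f(i)-f(i-1)],\\
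(U^{\T}h)(j)&=(D-j)h(j)+(j+1)h(j+1)&&=(D+1)h(j)+(j+1)[h(j+1)-h(j)].
\end{aligned}
\label{eq:U}
\end{equation}
The values $f(-1)$ and $f(D)$ occur with coefficient zero, so these formulas
may be applied directly to the interpolating polynomials. A difference lowers
the degree by one, and the linear factor raises it by one. Hence neither map
raises the degree, and $A_{D+1}U=UA_D$. The $(i,j)$ entry of this identity is
\begin{equation}
(D-j)A_{D+1}(i,j)+(j+1)A_{D+1}(i,j+1)=(D-i)A_D(i,j)+i\,A_D(i-1,j).
\label{eq:entry}
\end{equation}

\subsection*{Proof of the theorem}

Fix $0\le k\le D-1$, put $j=i+k$ in Eq.~\eqref{eq:entry}, and sum over
$0\le i\le D-1-k$. Each of the four terms runs over one whole diagonal, up to
terms of weight zero. In order, the weights run from $D-k$ to $0$, from $k+1$
to $D$, from $D$ to $k+1$, and from $1$ to $D-1-k$; the last diagonal is empty
if $k=D-1$. By $(\ast)$,
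\begin{equation}
(D-k)\,T_k(D+1)+(D+k+1)\,T_{k+1}(D+1)=(D+k+1)\,T_k(D)+(D-k)\,T_{k+1}(D).
\label{eq:rec}
\end{equation}
This expresses $T_{k+1}(D+1)$ through $T_k(D+1)$ and the sums at size $D$. By
induction on $D$ and then on $k$, it determines every $T_k(D)$ from the known
values $T_0(D)$ and $T_D(D)$.

It remains to see that Eq.~\eqref{eq:claim} solves Eq.~\eqref{eq:rec}.
Substituting it and cancelling the common factor $(D-k)(D+k+1)$ leaves
\[
(D-k+1)\,g_k+(D+k+2)\,g_{k+1}=(D+k)\,g_k+(D-k-1)\,g_{k+1},
\]
that is, $(2k+3)\,g_{k+1}=(2k-1)\,g_k$. Both sides equal $-1/(4k+2)$.
\hfill$\square$

\medskip
Equation~\eqref{eq:asym} follows at once. The relative error, estimated as
$O(k/D)$ in ref.~\cite{BDM}, is exactly $k^2/D^2$ for $1\le k<D$.

\section{The master formula}
\label{sec:master}

Suppose, as in ref.~\cite{BDM}, that the levels are random and that the
distribution of $\varepsilon_{i+k}-\varepsilon_i$ does not depend on $i$. Write
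$\Phi_k(\tau)=\langle\cos[(\varepsilon_{i+k}-\varepsilon_i)\tau]\rangle$ for
$k<D$. For $k\ge D$, let $\Phi_k(\tau)$ take any values in $[-1,1]$, for
instance those of an infinite sequence from which the levels are drawn.

\begin{corollary}
Under this assumption, for all $D\ge1$ and all real $\tau$,
\begin{equation}
\frac{\langle\Cu(\tau)\rangle}{D}
=\frac{D-1}{2D}-\sum_{k=1}^{D-1}\left(1-\frac{k^2}{D^2}\right)\frac{\Phi_k(\tau)}{4k^2-1},
\label{eq:finite}
\end{equation}
and the function $F$ of Eq.~\eqref{eq:master} satisfies
\begin{equation}
0\le F(\tau)-\frac{\langle\Cu(\tau)\rangle}{D}\le\frac1D.
\label{eq:bound}
\end{equation}
\end{corollary}

\begin{proof}
Grouping the terms of $\Cu$ by diagonals gives
$\langle\Cu\rangle=W_0+2\sum_{k=1}^{D-1}W_k\Phi_k$, which is
Eq.~\eqref{eq:finite} by the theorem. Hence
\[
F-\frac{\langle\Cu\rangle}{D}=\frac1{2D}-\sum_{k=1}^\infty e_k\Phi_k,
\qquad
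e_k=\frac{\min(k^2/D^2,\,1)}{4k^2-1}>0.
\]
Take $\tau=0$ and all $\Phi_k=1$. Then $\Cu=0$, because $\Ku$ annihilates
constant vectors, and $F=0$, because $\sum_{k\ge1}(4k^2-1)^{-1}=\frac12$. So
$\sum_ke_k=1/(2D)$, and Eq.~\eqref{eq:bound} follows from $|\Phi_k|\le1$.
\end{proof}

This proves Eq.~\eqref{eq:master}, uniformly in time and in the spacing
statistics. Two cases can be summed explicitly.

\subsection*{Equally spaced levels}

For $\varepsilon_i=i$ the lattice kernel is the true kernel, so no hypothesis
is involved. Here $\Phi_k=\cos k\tau$, and $F$ is the Fourier series of
$\frac\pi4|\sin(\tau/2)|$. The spread complexity therefore obeys
\begin{equation}
0\le\frac{\pi D}{4}\left|\sin\frac\tau2\right|-C(\tau)\le1
\end{equation}
for every $D$ and $\tau$.

\subsection*{Poisson statistics}

Independent exponential spacings of unit mean give
$\Phi_k=\operatorname{Re}(1-\iu\tau)^{-k}$. Following ref.~\cite{BDM}, insert
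$(4k^2-1)^{-1}=\frac12\int_0^1(1-x^2)x^{2k-2}dx$ and sum the geometric series
to obtain
\begin{equation}
F(\tau)=\frac12\int_0^1\frac{\tau^2\,dx}{(1-x^2)^2+\tau^2}.
\end{equation}
For $\tau>0$ this increases to $\frac12$. By Eq.~\eqref{eq:bound},
$\langle\Cu\rangle$ stays below $D/2$ at every finite $D$ as well.

\section{Closing remarks}
\label{sec:closing}

The factor $(4k^2-1)^{-1}$ in the master formula is already present on the
smallest lattices. It is fixed by the relation $(2k+3)g_{k+1}=(2k-1)g_k$, in
which $D$ does not appear. Equal spacing was used in two places: it makes the
reflection a symmetry, and it makes finite differences lower the degree. Both
properties fail for a typical random spectrum. Computing the corrections to
$W_k$ for the Gaussian and Poisson ensembles, and so quantifying the
universality hypothesis, will need a further idea.

\appendix

\section{Pointwise profile of the uniform kernel}
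\label{app:profile}

Reference~\cite{BDM} also finds that the principal diagonal of $\Ku$ tends to a
semicircle. The map $U$ gives this for every fixed diagonal. The argument
combines the difference equation of the Hahn polynomials~\cite{KLS}, rederived
below, with the idea of freezing slowly varying coefficients, which goes back
to Kac, Murdock and Szeg\H{o}~\cite{KMS}.

\begin{proposition}
For $i\ne j$ we have $\Ku(i,j)\le0$. If $k\ge0$ is fixed, $D\to\infty$ and
$i/D\to x\in(0,1)$, then
\begin{equation}
\Ku(i,i+k)\longrightarrow\frac{4\sqrt{x(1-x)}}{\pi(1-4k^2)}.
\label{eq:profile}
\end{equation}
\end{proposition}

\begin{proof}
By the lemma, $U^{\T}U$ commutes with $A_D$, so it is diagonal in the basis
$\phi_n^D$. By Eq.~\eqref{eq:U}, the maps $U$ and $U^{\T}$ multiply the leading
coefficient of a polynomial of degree $n$ by $D-n$ and $D+1+n$ respectively.
The eigenvalues of $U^{\T}U$ are thus $(D+\frac12)^2-(n+\frac12)^2$. With
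$Q=U^{\T}U/(D+\frac12)^2$, whose spectrum lies in $[0,1]$, we get
\[
\frac{A_D}{D+\frac12}=\sqrt{\mathbb I-Q}=\mathbb I-\sum_{m\ge1}c_mQ^m,
\]
where the binomial series has $c_m>0$ and $\sum_mc_m=1$. The entries of $Q$ are
nonnegative, which proves the first claim.

The matrix $Q$ is tridiagonal. Within any fixed distance of row $i$, its
diagonal entries tend to $(1-x)^2+x^2$ and its off-diagonal entries to
$x(1-x)$. For fixed $m$, therefore, $Q^m(i,i+k)$ tends to the $k$th Fourier
coefficient of $q^m$, where
\[
q(\theta)=(1-x)^2+x^2+2x(1-x)\cos\theta=1-4x(1-x)\sin^2(\theta/2).
\]
Since $|Q^m(i,j)|\le1$ and $0\le q\le1$, we may sum over $m$ by dominated
convergence. Thus $\Ku(i,i+k)$ tends to
\[
\frac1{2\pi}\int_0^{2\pi}2\sqrt{x(1-x)}\,\sin\frac\theta2\,\cos k\theta\,d\theta,
\]
which equals the right-hand side of Eq.~\eqref{eq:profile}.
\end{proof}

For $k=0$ the limit is the semicircle $\frac2\pi\sqrt{1-(2x-1)^2}$ of
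ref.~\cite{BDM}.

The proposition also allows the assumption of section~\ref{sec:master} to be
weakened. Fix $\tau$, and suppose only that for each fixed $k\ge1$
\[
\langle\cos[(\varepsilon_{i+k}-\varepsilon_i)\tau]\rangle\to\Phi_k(\tau)
\qquad\text{whenever } D\to\infty,\ i/D\to x\in(0,1).
\]
Since $|\Ku(i,j)|\le1$, bounded convergence and Eq.~\eqref{eq:profile} show that
the two diagonals $j-i=\pm k$ contribute $-\Phi_k(\tau)/(4k^2-1)$ to
$\langle\Cu\rangle/D$ in the limit. Their entries have one sign, so at every $D$
this contribution is at most $2|W_k|/D\le(4k^2-1)^{-1}$ in modulus. This bound
is summable in $k$. Hence Eq.~\eqref{eq:master} still holds at that $\tau$,
now without a rate.

\end{document}
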